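\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\negs}{neg}
\DeclareMathOperator{\reg}{reg}

\title{Sign restrictions and unknown negative controls with multiple treatments and multiple outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Negative controls can remove unmeasured confounding bias, but the analyst has to say which treatment--outcome pairs have no effect. We show that this knowledge is unnecessary when no effect is protective and enough null pairs are scattered at random. Suppose the bias lies in a known linear space, as it does under factor confounding. Let $f$ be the probability that known negative controls, placed independently at rate $p$, fail to identify all effects. If null pairs instead occur at unknown locations, independently at rate $1-(1-p)^{16}\le16p$, then one rule recovers every effect from the population distribution with probability at least $1-16f$. This holds for every linear space and all nonnegative effect sizes, and there is a corresponding bound on the number of effects missed. The constant $16$ cannot be lowered below $2$. For every known convex bias model we give a partial identification version: if known controls at rate $p$ always confine most effects to short intervals, then unknown nulls at a large multiple of that rate determine most effects to the same accuracy. The linear result fails without the sign restriction, and it fails for a single estimand taken alone. Under factor confounding with spread loadings, we also give a deterministic identifying condition.
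\end{abstract}

\section{Introduction}

Studies of air pollution mixtures relate several exposures to several diseases, and each association may be distorted by unmeasured confounding. Investigators in this area are usually willing to assume that pollutants do not improve health. They may also believe that some pollutants have no effect on some diseases. They are much less able to say which ones. Negative control methods ask for exactly this last piece of information (Lipsitch et al., 2010; Miao et al., 2018). It is therefore important to know how much is lost without it.

Kang et al.\ (2023) give a framework in which the question can be posed. Under their factor confounding assumption, the biases of all treatment--outcome pairs depend on one unknown rotation, so a restriction on one pair is informative about the others. They narrow the joint partial identification region with named negative control pairs, and with bounds on effect sizes that express the implausibility of protective effects. They list sparsity as a possible further assumption, while observing that many pollutants may affect many outcomes.

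Existing methods for nulls at unknown locations are built for sparse effects. Those of Wang et al.\ (2017) and Miao et al.\ (2023) need roughly half of the effects to vanish, like the majority rule for instruments (Kang et al., 2016). The plurality rule needs fewer nulls but restricts the nonzero values (Guo et al., 2018). Outside causal inference, dense errors can be corrected when their signs are random (Ganesh et al., 2010; Chen et al., 2013). The closest result for known signs concerns a \emph{uniformly random} subspace of dimension $d$: a nonnegative vector is determined modulo that subspace once it has somewhat more than $2d$ zeros (Wendel, 1962; Donoho and Tanner, 2010). Confounding does not produce random subspaces. Loadings may be sparse, clustered or all positive, and in the last case nonnegativity never gives a unique solution within the span of the biases.

In this paper, we compare unknown nulls with known negative controls in an arbitrary linear or convex bias model. The model is taken as known, effects obey a sign restriction, and nulls are placed independently at random. For linear models, Theorem \ref{thm:linear} shows that sixteen times as many unknown nulls do the work of known controls, up to universal constants in the error. No condition is placed on the loadings, the dimension or the sizes of the effects, and the fraction of nulls can tend to zero. Theorem \ref{thm:convex} gives a weaker comparison for every convex model, and allows approximate nulls and sampling error. Proposition \ref{prop:limits} shows that the sign restriction is needed and that the comparison holds only for joint identification. Theorem \ref{thm:block} removes the randomness under factor confounding with spread loadings.

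Our proofs borrow several ideas. Samorodnitsky (2020) and H\k{a}z\l{}a et al.\ (2021) showed that binary linear codes which correct random erasures also correct random errors. Lemma \ref{lem:tilt} is a variant of Samorodnitsky's matroid inequality. We combine it with a weighted count of real sign patterns and a reweighted form of the ghost sample of Vapnik and Chervonenkis (1971). Theorem \ref{thm:convex} uses a halving argument of Alon et al.\ (2021), and uses the Borsuk--Ulam theorem as in the theory of widths (DeVore et al., 1989). Theorem \ref{thm:block} adapts the use of the Yao--Yao partition by Alon et al.\ (2005).

\section{Notation and estimands}

Let $T$ be a vector of $k$ treatments and $Y$ a vector of $q$ outcomes, with potential outcomes $Y(t)$. Observed covariates are suppressed. Fix a baseline $t_0$, and let $t_j$ be the exposure vector after a shift in treatment $j$. For a pair $e=(i,j)$ in $\cE=\{1,\dots,q\}\times\{1,\dots,k\}$, define
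\[
\tau_e=E[Y_i(t_j)-Y_i(t_0)],\qquad G_e=E[Y_i\mid T=t_j]-E[Y_i\mid T=t_0].
\]
The matrix $G$ is identified, $\tau$ is the target, and $L=G-\tau$ is the confounding bias. We write $N=qk$. Inequalities between matrices are entrywise, and $\|\cdot\|_\infty$ is the largest absolute entry. For a matrix $\Delta$, put $\pos\Delta=\{e:\Delta_e>0\}$ and $\negs\Delta=\{e:\Delta_e<0\}$.

\section{Bias models and factor confounding}

\begin{assumption}[Bias model]\label{as:bias}
The bias $L$ belongs to a known convex set $\cL\subseteq\mathbb R^{\cE}$.
\end{assumption}

Factor confounding gives such a set. Let $\Gamma_1\in\mathbb R^{q\times m_1}$ and $B_1\in\mathbb R^{k\times m_2}$ be the outcome and treatment loadings, let $\Sigma_T=\mathrm{Var}(T)$, and put
\[
M=(I-B_1^\top\Sigma_T^{-1}B_1)^{-1/2}B_1^\top\Sigma_T^{-1}[\,t_1-t_0,\dots,t_k-t_0\,].
\]
Under Assumptions 1--4 of Kang et al.\ (2023), the loadings are identified up to rotation, and their Theorem 2 gives $L=\Gamma_1CM$. Here $C$ is the upper right $m_1\times m_2$ block of an unknown orthogonal matrix of order $m_1+m_2$. These blocks are exactly the matrices of operator norm at most one, because any such $C$ has the standard orthogonal dilation
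\[
\begin{pmatrix}(I-CC^\top)^{1/2}&C\\-C^\top&(I-C^\top C)^{1/2}\end{pmatrix}.
\]
We may therefore take $\cL=\{\Gamma_1CM:\|C\|_{\rm op}\le1\}$, or its linear span
\begin{equation}\label{eq:V}
V=\{\Gamma_1CM:C\in\mathbb R^{m_1\times m_2}\}.
\end{equation}

Our benchmark is what known negative controls would achieve. Controls on a set $A\subseteq\cE$ reveal $L$ on $A$. The pairs whose identification interval can still be longer than $w\ge0$ are
\[
\cW_w(A)=\{e:\ L'_e-L''_e>w\text{ for some }L',L''\in\cL\text{ that agree on }A\}.
\]
Let $A_p$ contain each pair independently with probability $p\in(0,1)$, and define
\[
f(p)=P\{\cW_0(A_p)\ne\emptyset\},\qquad u_w(p)=E|\cW_w(A_p)|.
\]
For a linear model, $f(p)$ is the probability that the controls fail to identify $\tau$, and $u_0(p)$ is the expected number of effects left unidentified. Under factor confounding, these two numbers are the same for $\cL$ and for its span.

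\section{Joint identification without known negative controls}

We replace named controls by two assumptions, with known constants $z_l\le z_u$.

\begin{assumption}[Sign restriction]\label{as:sign}
$\tau_e\ge z_l$ for every pair $e$.
\end{assumption}

\begin{assumption}[Hidden nulls at rate $\pi$]\label{as:null}
An unobserved set $\Omega$ contains each pair independently with probability $\pi$, and $\tau_e\le z_u$ for $e\in\Omega$. The model $\cL$ and the bias $L$ do not depend on $\Omega$.
\end{assumption}

The main case is $z_l=z_u=0$, where Assumption \ref{as:sign} is an average form of monotone treatment response (Manski, 1997). The effects outside $\Omega$ are otherwise arbitrary, and may be chosen with knowledge of $L$ and $\Omega$ so as to imitate confounding. They may also vanish. Assumption \ref{as:null} thus covers null probabilities that vary with the pair and its loadings, provided they are at least $\pi$. Probabilities in our results refer to the placement of nulls, not to the sampling of units.

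\subsection{Point identification in linear bias models}

Let $\cL=V$ be a linear space and let $z_l=z_u=0$. The explanations of the data form the polyhedron
\[
\cT=\{\tau'\ge0:G-\tau'\in V\}.
\]
We look for an explanation that no rival can lower on many pairs without raising it on twice as many. Define
\begin{equation}\label{eq:rule}
\reg(\tau^\circ)=\max_{\tau'\in\cT}\Big[\,2\,\#\{e:\tau'_e<\tau^\circ_e\}-\#\{e:\tau'_e>\tau^\circ_e\}\Big],
\end{equation}
and let $\widehat\tau$ be any minimizer of $\reg$ over $\cT$. This rule uses neither $\Omega$ nor $\pi$, and it does not depend on the units of measurement.

\begin{theorem}\label{thm:linear}
Let $V$ be any linear subspace of $\mathbb R^{\cE}$ and let $p\in(0,1)$. Suppose Assumptions \ref{as:bias}--\ref{as:null} hold with $\cL=V$, $z_l=z_u=0$ and $\pi\ge1-(1-p)^{16}$. Then
\[
P(\widehat\tau\ne\tau)\le16\,f(p),\qquad E\,\#\{e:\widehat\tau_e\ne\tau_e\}\le156\,u_0(p).
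\]
\end{theorem}

All proofs are in Appendix \ref{app}. The condition on $\pi$ holds whenever $\pi\ge16p$. Any guarantee that randomly placed negative controls identify all effects in a linear model therefore yields a guarantee in which no control is named. The second bound remains useful when a few effects cannot be identified, so that $f(p)$ is close to one.

The theorem rests on a deterministic identifying condition. Define the \emph{defect} of a set $Z\subseteq\cE$ by
\begin{equation}\label{eq:defect}
D(Z)=\max\{2|\pos\Delta|-|\negs\Delta|:\ \Delta\in V,\ \Delta\le0\text{ on }Z\}.
\end{equation}
At most one member of $\cT$ has a null set of defect zero. The work lies in showing that a random null set has small defect. The $\varepsilon$-net theorem (Haussler and Welzl, 1987) would give a bound in terms of $\dim V$ and the smallest support in $V$. Those two numbers do not determine $f(p)$, and the proof compares the defect with the benchmark directly.

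\begin{corollary}\label{cor}
In model \eqref{eq:V}, suppose any $m_1$ rows of $\Gamma_1$ are linearly independent, as are any $m_2$ columns of $M$. Under Assumptions \ref{as:bias}--\ref{as:null} with $z_l=z_u=0$ and $\pi\in(0,1)$,
\[
P(\widehat\tau\ne\tau)\le16\,P\Big\{\mathrm{Poisson}\big(\pi(q-m_1+1)(k-m_2+1)/16\big)<m_1m_2\Big\}.
\]
\end{corollary}

If $q\ge2m_1$ and $k\ge2m_2$, an expected number of nulls of order $m_1m_2+\log(1/\alpha)$ thus gives error probability $\alpha$. Every other effect may be nonzero, however large $k$ and $q$ are.

\subsection{Partial identification in convex bias models}

Negative controls often shorten intervals without reducing them to points. We now allow for this, for approximate nulls, and for an estimate $\widehat G$ with $\|\widehat G-G\|_\infty\le\xi$. Fix $w\ge0$, put $\delta=z_u-z_l+2\xi$, and define
\[
\cT_\xi=\{\tau':\widehat G-\tau'\in\cL,\ \tau'\ge z_l-\xi\},\qquad
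\reg_w(\tau^\circ)=\max_{\tau'\in\cT_\xi}\#\{e:\tau'_e<\tau^\circ_e-w-\delta\}.
\]
Let $\widehat\tau^{\,w}$ be any minimizer of $\reg_w$ over $\cT_\xi$.

\begin{theorem}\label{thm:convex}
Let $\cL$ be any convex set, and let $p\in(0,1)$ and $K\ge1$ satisfy
\[
\eta:=\frac{u_w(p)}N+\frac1K\le1.
\]
Suppose Assumptions \ref{as:bias}--\ref{as:null} hold with $\pi\ge1-(1-p)^K$, and that $\|\widehat G-G\|_\infty\le\xi$. Then
\[
\frac1N\,E\,\#\big\{e:|\widehat\tau^{\,w}_e-\tau_e|>w+(z_u-z_l)+3\xi\big\}\le4\eta\,\big(\log_2(3/\eta)\big)^2 .
\]
\end{theorem}

The bound tends to zero with $\eta$, uniformly over all convex models and all $N$. The width $w$ carries over with coefficient one, and sampling error is not multiplied by a condition number. In exchange, $K$ must be large and a small fraction of effects is left uncontrolled.

\subsection{Limits of the comparison}

A \emph{rule} is any measurable function of $G$, and may depend on $V$ and $\pi$. Its worst case is taken over all biases and effects that the assumptions allow.

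\begin{proposition}\label{prop:limits}
Let $\cL=V$ be linear and let $z_l=z_u=0$.
\begin{enumerate}
\item[(a)] At rate $\pi=p$, every rule has worst-case error probability at least $f(p)$ and worst-case expected number of errors at least $u_0(p)$. This holds even if $\Omega$ is revealed.
\item[(b)] If $K<2$, there is no constant $c$ such that, for all $V$ and $p$, some rule has worst-case error probability at most $cf(p)$ at rate $\pi=1-(1-p)^K$.
\item[(c)] Suppose effects vanish on $\Omega$ but may have either sign elsewhere. For every $V\ne\{0\}$ and $\pi\le1/2$, every rule has worst-case error probability at least $1/2$.
\item[(d)] For $k=2$ and every $q$, there is a $V$ with the following properties. Known controls at rate $p$ identify $\tau_{11}-\tau_{12}$ with probability at least $1-(1-p^2)^q$. With hidden nulls at any rate $\pi\le1/2$, every rule for this estimand has worst-case error probability at least $1/3$.
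\end{enumerate}
\end{proposition}

By (a) and (b), Theorem \ref{thm:linear} is optimal up to constants in every linear model, and the best universal rate multiplier lies between $2$ and $16$. By (c), a majority of nulls is needed once signs are unknown. Part (d) shows why the estimands must be treated jointly. Controls that identify one estimand, while leaving most other effects unidentified, cannot in general be replaced by hidden nulls.

\subsection{A deterministic condition under factor confounding}

For model \eqref{eq:V}, random placement can be replaced by a condition on the pattern of effects. We require that no large group of treatments affect every member of a large group of outcomes. Confounding, in contrast, must be widely shared.

\begin{assumption}[Spread loadings]\label{as:spread}
There are $n_Y,n_T\ge1$ and $\kappa_Y,\kappa_T>0$ such that every $x$ in the column space of $\Gamma_1$ has at least $n_Y$ entries with $|x_i|\ge\kappa_Y\|x\|_\infty$, and every $y$ in the row space of $M$ has at least $n_T$ entries with $|y_j|\ge\kappa_T\|y\|_\infty$.
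\end{assumption}

\begin{theorem}\label{thm:block}
Consider model \eqref{eq:V} under Assumption \ref{as:spread}. Put $r=\min(m_1,m_2)$, $a=\lceil n_Y/2^r\rceil$ and $b=\lceil n_T/2^r\rceil$. Call an effect matrix admissible if all its entries are at least $z_l$ and each of its $a\times b$ submatrices has an entry at most $z_u$. Any two admissible matrices $\tau,\tau'$ with $G-\tau\in V$ and $G-\tau'\in V$ satisfy
\[
\|\tau-\tau'\|_\infty\le\frac{z_u-z_l}{\kappa_Y\kappa_T}.
\]
In particular, if $z_l=z_u=0$, admissibility point identifies all effects.
\end{theorem}

For example, take $k=q\ge3$ and $m_1=m_2=1$, with no zero entry in $\Gamma_1$ or $M$. Then $a=b=\lceil k/2\rceil$. Nulls at the $2k$ positions $(i,i)$ and $(i,i+1)$, with indices modulo $k$, meet every $a\times b$ submatrix, since any $a$ rows have nulls in at least $a+1$ columns. The same holds after an unknown relabeling of treatments and outcomes. The remaining $k^2-2k$ effects can be any positive numbers.

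\section{Implementation details}

Let $Z(\tau^\circ)$ be the null set of $\tau^\circ\in\cT$. If $\Delta\in V$ is nonpositive on this set, then $\tau^\circ-s\Delta\in\cT$ for small $s>0$. Conversely, $\tau^\circ-\tau'$ is nonpositive on it for every $\tau'\in\cT$. Hence
\begin{equation}\label{eq:regD}
\reg(\tau^\circ)=D(Z(\tau^\circ)).
\end{equation}
The defect can only fall as the null set grows, so some vertex of $\cT$ minimizes it. Rule \eqref{eq:rule} can therefore be computed in three steps.
\begin{enumerate}
\item List the vertices of $\cT$ and the sign patterns of members of $V$.
\item Use the sign patterns to compute the defect of the null set of each vertex.
\item Return a vertex of smallest defect.
\end{enumerate}
With $d=\dim V\ge1$, this takes $N^{O(d)}$ arithmetic operations. It is polynomial for fixed numbers of factors. We do not claim an efficient algorithm for growing $d$ or for general convex models.

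Rule \eqref{eq:rule} is a population rule. With estimated associations, Theorem \ref{thm:convex} applies on the event that a simultaneous confidence band of half-width $\xi$ covers $G$.

\section{Discussion}

When effects have a known sign and nulls are randomly scattered, knowing their locations is worth only a constant factor in their rate. This holds for joint identification in every known linear bias model. Effects can then be dense, which is the situation expected for pollutant mixtures.

The assumptions are substantive. If $V$ contains a strictly positive matrix, the data cannot rule out that every pair has an effect, so the existence of nulls must come from subject knowledge. The constants in Theorems \ref{thm:linear} and \ref{thm:convex} are too large to be useful with a handful of treatments and outcomes, and we report no data analysis. We have not determined the best rate multiplier in Theorem \ref{thm:linear} or the best dependence on $\eta$ in Theorem \ref{thm:convex}.

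\section*{References}
{\small
Alon, N., Hanneke, S., Holzman, R., and Moran, S. (2021). A theory of PAC learnability of partial concept classes. \emph{Proc.\ 62nd IEEE FOCS}.

Alon, N., Pach, J., Pinchasi, R., Radoi\v{c}i\'c, R., and Sharir, M. (2005). Crossing patterns of semi-algebraic sets. \emph{J. Combin. Theory Ser. A}, 111:310--326.

Chen, Y., Jalali, A., Sanghavi, S., and Caramanis, C. (2013). Low-rank matrix recovery from errors and erasures. \emph{IEEE Trans. Inform. Theory}, 59:4324--4337.

DeVore, R., Howard, R., and Micchelli, C. (1989). Optimal nonlinear approximation. \emph{Manuscripta Math.}, 63:469--478.

Donoho, D. and Tanner, J. (2010). Counting the faces of randomly-projected hypercubes and orthants, with applications. \emph{Discrete Comput. Geom.}, 43:522--541.

Ganesh, A., Wright, J., Li, X., Cand\`es, E., and Ma, Y. (2010). Dense error correction for low-rank matrices via principal component pursuit. arXiv:1001.2362.

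Guo, Z., Kang, H., Cai, T., and Small, D. (2018). Confidence intervals for causal effects with invalid instruments by using two-stage hard thresholding with voting. \emph{J. R. Stat. Soc. B}, 80:793--815.

Haussler, D. and Welzl, E. (1987). $\varepsilon$-nets and simplex range queries. \emph{Discrete Comput. Geom.}, 2:127--151.

H\k{a}z\l{}a, J., Samorodnitsky, A., and Sberlo, O. (2021). On codes decoding a constant fraction of errors on the BSC. \emph{Proc.\ 53rd ACM STOC}.

Kang, H., Zhang, A., Cai, T., and Small, D. (2016). Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. \emph{J. Amer. Statist. Assoc.}, 111:132--144.

Kang, S., Franks, A., Shin, H., Audirac, M., Braun, D., and Antonelli, J. (2023). Partial identification and unmeasured confounding with multiple treatments and multiple outcomes. arXiv:2311.12252, revised version.

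Lehec, J. (2009). On the Yao--Yao partition theorem. \emph{Arch. Math.}, 92:366--376. Numbering follows arXiv:1011.2123.

Lipsitch, M., Tchetgen Tchetgen, E., and Cohen, T. (2010). Negative controls: a tool for detecting confounding and bias in observational studies. \emph{Epidemiology}, 21:383--388.

Manski, C. (1997). Monotone treatment response. \emph{Econometrica}, 65:1311--1334.

Miao, W., Geng, Z., and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika}, 105:987--993.

Miao, W., Hu, W., Ogburn, E., and Zhou, X.-H. (2023). Identifying effects of multiple treatments in the presence of unmeasured confounding. \emph{J. Amer. Statist. Assoc.}, 118:1953--1967.

Samorodnitsky, A. (2020). An upper bound on $\ell_q$ norms of noisy functions. \emph{IEEE Trans. Inform. Theory}, 66:742--748. Numbering follows arXiv:1809.09696.

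Vapnik, V. and Chervonenkis, A. (1971). On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.}, 16:264--280.

Wang, J., Zhao, Q., Hastie, T., and Owen, A. (2017). Confounder adjustment in multiple hypothesis testing. \emph{Ann. Statist.}, 45:1863--1894.

Wendel, J. (1962). A problem in geometric probability. \emph{Math. Scand.}, 11:109--111.

Yao, A. and Yao, F. (1985). A general approach to $d$-dimensional geometric queries. \emph{Proc.\ 17th ACM STOC}, 163--168.
}

\appendix
\section{Technical Details}\label{app}

A \emph{Poisson sample} $\Pi_\mu$ of rate $\mu$ places an independent $\mathrm{Poisson}(\mu)$ number of points at each pair. We write $\Pi(Z)$ for the number of its points in $Z$, and $\Pi+\Pi'$ for the pooled sample. When a sample is used as a set, we mean its support. Throughout, $\lambda=-\log(1-p)$. The support of $\Pi_{K\lambda}$ then contains each pair independently with probability $1-(1-p)^K$.

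\subsection{Proofs of Theorem \ref{thm:linear} and Corollary \ref{cor}}

\begin{lemma}\label{lem:signs}
Let $\ell_1,\dots,\ell_n$ be linear functionals on a real vector space $W$ of dimension $d$, and let $0<\theta<1$. Write $|X|$ for the number of nonzero entries of $X$. Then
\[
\sum_X\theta^{|X|}\le\Big(\frac{1+\theta}{1-\theta}\Big)^d,
\]
where $X$ ranges over the distinct vectors $(\operatorname{sign}\ell_1(x),\dots,\operatorname{sign}\ell_n(x))$ with $x\in W$.
\end{lemma}

\begin{proof}
Put $c=(1+\theta)/(1-\theta)$ and use induction on $n$. The case $n=0$ is clear, and a zero functional can be dropped. Suppose $\ell_n\ne0$. Each sign vector $X'$ of the first $n-1$ functionals is realized on a convex set. If that set misses $\ker\ell_n$, then $\ell_n$ has constant sign on it, and $X'$ has one extension, of weight $\theta\cdot\theta^{|X'|}$. Otherwise its extensions have total weight at most $(1+2\theta)\theta^{|X'|}$. By the induction hypothesis on $W$ and on $\ker\ell_n$, the sum is at most $\theta c^d+(1+\theta)c^{d-1}=c^d$.
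\end{proof}

The next lemma is modeled on Lemma 1.8 of Samorodnitsky (2020). We need it for both signs of $c$.

\begin{lemma}\label{lem:tilt}
Let $h$ be a function on subsets of $\cE$ with $0\le h(A)-h(A\cup\{e\})\le1$ for all $A$ and $e$. For $c\ne0$, $\mu>0$ and $\nu=\mu(1-\exp(-c))/c$,
\[
\log E\exp\{c\,h(\Pi_\mu)\}\le c\,Eh(\Pi_\nu).
\]
\end{lemma}

\begin{proof}
For $s\in[0,1]$, let $Q_s(A)=E\exp\{c\,h(A\cup\Pi_{(1-s)\mu})\}$ and $\Psi(s)=E\log Q_s(\Pi_{s\nu})$. The claim is that $\Psi(0)\le\Psi(1)$. Every set function $\phi$ satisfies
\[
\frac{d}{d\mu}E\phi(\Pi_\mu)=\sum_eE[\phi(\Pi_\mu\cup\{e\})-\phi(\Pi_\mu)].
\]
Applying this to both samples gives
\[
\Psi'(s)=\sum_eE[\nu\log r_e-\mu(r_e-1)],\qquad r_e=\frac{Q_s(\Pi_{s\nu}\cup\{e\})}{Q_s(\Pi_{s\nu})}.
\]
By the condition on $h$, we have $r_e=\exp(-cx)$ for some $x\in[0,1]$. The expression in brackets is then
\[
\mu\big[(1-\exp(-cx))-x(1-\exp(-c))\big].
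\]
It is nonnegative because $x\mapsto1-\exp(-cx)$ is concave.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
\emph{Step 1: reduction to the defect.} For $\tau',\tau''\in\cT$, add the bracket in \eqref{eq:rule} to the same bracket with the two matrices exchanged. The sum is $\#\{e:\tau'_e\ne\tau''_e\}$, which is therefore at most $\reg(\tau')+\reg(\tau'')$. With \eqref{eq:regD}, this proves the uniqueness claim after \eqref{eq:defect}. It also gives
\begin{equation}\label{eq:err}
\#\{e:\widehat\tau_e\ne\tau_e\}\le2\reg(\tau)\le2D(\Omega).
\end{equation}

Let $A,H,H'$ be independent Poisson samples of rates $4\lambda$, $12\lambda$ and $16\lambda/3$. The support of $\Pi=A+H$ can be coupled to lie in $\Omega$. As the defect is nonincreasing, it suffices to bound $D=D(\Pi)$.

\emph{Step 2: reweighting.} Let $V_A=\{\Delta\in V:\Delta=0\text{ on }A\}$. For $\Delta\in V$, define
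\[
F(\Delta)=\mathbf 1\{\Delta\in V_A\}\,\mathbf 1\{H(\pos\Delta)=0\}\,\mathbf 1\{H'(\negs\Delta)=0\}\,(4/3)^{H(\negs\Delta)}\,3^{H'(\pos\Delta)}.
\]
Choose a maximizer $\Delta^*$ in the definition of $D(\Pi)$, as a function of $\Pi$. Then $\Pi(\pos\Delta^*)=0$. Given $\Pi$, each of its points belongs to $A$ independently with probability $1/4$. Thus $\Delta^*\in V_A$ has conditional probability $(3/4)^{\Pi(\negs\Delta^*)}$, and on that event $H(\negs\Delta^*)=\Pi(\negs\Delta^*)$. The factors involving $A$ and $H$ therefore have joint conditional mean one. Averaging also over $H'$,
\begin{equation}\label{eq:F1}
E[F(\Delta^*)\mid\Pi]=\exp\Big\{\frac{16\lambda}3\big(2|\pos\Delta^*|-|\negs\Delta^*|\big)\Big\}=\exp(16\lambda D/3).
\end{equation}

Now condition instead on $A$ and on $S=H+H'$, which is independent of $A$ and has rate $52\lambda/3$. Each point of $S$ independently belongs to $H$ with probability $9/13$ and to $H'$ with probability $4/13$. For $\Delta\in V_A$, the variable $F(\Delta)$ depends on $\Delta$ only through its sign vector $X$ on the points of $S$. In its conditional mean, a positive entry of $X$ contributes a factor $3\cdot\frac4{13}$, and a negative entry contributes $\frac43\cdot\frac9{13}$. Both equal $12/13$.

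Let $\rho_S(A)$ be the dimension of the space of restrictions of $V_A$ to $S$. Bound the maximum by the sum over sign vectors and apply Lemma \ref{lem:signs} with $\theta=12/13$. This gives
\begin{equation}\label{eq:F2}
E\Big[\max_{\Delta\in V}F(\Delta)\,\Big|\,A,S\Big]\le25^{\rho_S(A)}.
\end{equation}
Put $\rho(A)=\dim V_A\ge\rho_S(A)$. Both $\rho$ and $\rho_S$, for fixed $S$, satisfy the condition of Lemma \ref{lem:tilt}, since adding a pair imposes one linear equation.

\emph{Step 3: the error probability.} If $D>0$ then $\Delta^*\ne0$. If $\rho(A)=0$ then $F$ vanishes at every $\Delta\ne0$. So \eqref{eq:F1} and \eqref{eq:F2} give
\[
P(D>0)\le E\big[25^{\rho(A)}\mathbf 1\{\rho(A)\ge1\}\big]\le\tfrac{25}{24}\big(E\,25^{\rho(A)}-1\big).
\]
Apply Lemma \ref{lem:tilt} with $(c,\mu)=(\log25,\,4\lambda)$, and again with $(c,\mu)=(-\tfrac1{10}\log25,\,\lambda)$. The resulting rates are
\[
\nu_1=\frac{3.84\,\lambda}{\log25},\qquad\nu_2=\frac{10(25^{1/10}-1)\lambda}{\log25}.
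\]
We have $\lambda<\nu_2<\nu_1$, the second inequality because $25^{1/10}<1.38$. As $E\rho(\Pi_\nu)$ is nonincreasing in $\nu$,
\[
\log E\,25^{\rho(A)}\le(\log25)\,E\rho(\Pi_{\nu_2})\le-10\log E\,25^{-\rho(\Pi_\lambda)/10}\le-10\log(1-f(p)).
\]
The last step uses $P\{\rho(\Pi_\lambda)=0\}=1-f(p)$. Hence
\[
P(D>0)\le\tfrac{25}{24}\big\{(1-f(p))^{-10}-1\big\}.
\]
The right side is convex in $f(p)$, vanishes at zero, and is below $0.95$ at $f(p)=1/16$. It is thus at most $16f(p)$ when $f(p)\le1/16$. For larger $f(p)$ the claimed bound is trivial. With \eqref{eq:err}, this proves the first assertion.

\emph{Step 4: the number of errors.} Let $\omega_e=P\{e\in\cW_0(\Pi_\lambda)\}$, so that $\sum_e\omega_e=u_0(p)$. For any set $Z$, members of $V_Z$ vanish outside $\cW_0(Z)$, so $\rho_S(Z)\le S(\cW_0(Z))$. Apply Lemma \ref{lem:tilt} to $\rho_S$ with $S$ fixed, and use $\nu_1>\lambda$:
\[
E[25^{\rho_S(A)}\mid S]\le25^{\sum_eS(\{e\})\omega_e}.
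\]
Average over $S$, using $25^x-1\le24x$ on $[0,1]$. By \eqref{eq:F1} and \eqref{eq:F2},
\[
E\exp(16\lambda D/3)\le\exp\Big\{\frac{52\lambda}3\sum_e(25^{\omega_e}-1)\Big\}\le\exp\{416\,\lambda\,u_0(p)\}.
\]
Jensen's inequality gives $ED\le78\,u_0(p)$, and \eqref{eq:err} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
A nonzero matrix $\Gamma_1CM$ has at least $q-m_1+1$ nonzero rows, each with at least $k-m_2+1$ nonzero entries. Let $s_0$ be the product of these two numbers. Regard $(\Pi_\mu)_{\mu\ge0}$ as a process in time $\mu$. The dimension $\rho(\Pi_\mu)$ starts at $m_1m_2$, and while it is positive it drops by one at rate at least $s_0$. Hence $f(p)\le P\{\mathrm{Poisson}(\lambda s_0)<m_1m_2\}$. Apply Theorem \ref{thm:linear} with $\lambda=-\log(1-\pi)/16\ge\pi/16$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:convex}}

A \emph{partial labeling} gives each point the label $0$, the label $1$, or no label. A family $\cH$ of partial labelings \emph{shatters} a set of points if every $0$--$1$ labeling of that set is the restriction of a member of $\cH$. Let $\operatorname{sh}(\cH)$ be the number of shattered sets. The following argument is due to Alon et al.\ (2021).

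\begin{lemma}\label{lem:halve}
For a nonempty family $\cH$ on $n$ points, there is a family $\cF$ of full labelings that contains an extension of each member of $\cH$ and satisfies
\[
|\cF|\le\sum_{i\le\log_2\operatorname{sh}(\cH)}\binom ni.
\]
\end{lemma}

\begin{proof}
Let $\cH_{x,y}$ consist of the members that give point $x$ the label $y$. A set shattered by $\cH_{x,0}$ or $\cH_{x,1}$ omits $x$. If it is shattered by both, its union with $\{x\}$ is shattered by $\cH$. Hence $\operatorname{sh}(\cH)\ge\operatorname{sh}(\cH_{x,0})+\operatorname{sh}(\cH_{x,1})$.

Given $h\in\cH$, scan the points in a fixed order, starting with $\cH'=\cH$. At $x$, propose the label $y$ that maximizes $\operatorname{sh}(\cH'_{x,y})$, with ties going to $0$. If $h(x)=1-y$, output $1-y$ and replace $\cH'$ by $\cH'_{x,1-y}$. Otherwise output $y$ and keep $\cH'$. Each replacement at least halves $\operatorname{sh}(\cH')$, which stays positive because $h\in\cH'$. The output extends $h$, and it is determined by the positions of at most $\log_2\operatorname{sh}(\cH)$ replacements.
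\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
\emph{Step 1: reduction.} The matrix $\tau^*=\widehat G-L$ lies in $\cT_\xi$ and is within $\xi$ of $\tau$. Any $\tau'=\widehat G-L'\in\cT_\xi$ satisfies $L'-L=\tau^*-\tau'\le\delta$ on $\Omega$. Couple a Poisson sample $\Pi$ of rate $K\lambda$ to lie in $\Omega$, and put
\[
D=\max\big\{\#\{e:L'_e-L_e>w+\delta\}:\ L'\in\cL,\ L'-L\le\delta\text{ on }\Pi\big\}.
\]
Then $\reg_w(\widehat\tau^{\,w})\le\reg_w(\tau^*)\le D$. Counting errors of each sign separately,
\begin{equation}\label{eq:err2}
\#\{e:|\widehat\tau^{\,w}_e-\tau_e|>w+\delta+\xi\}\le\#\{e:|\widehat\tau^{\,w}_e-\tau^*_e|>w+\delta\}\le2D.
\end{equation}

Let $\Pi'$ be an independent copy of $\Pi$, and let $S=\Pi+\Pi'$ have $n$ points. Each $L'\in\cL$ labels a point at $e$ by $0$ if $L'_e-L_e\le\delta$, and by $1$ if $L'_e-L_e>w+\delta$. Let $\cH$ be this family of partial labelings, and let $v$ be the largest size of a shattered set.

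\emph{Step 2: known controls limit shattering.} We claim that, for every $A\subseteq\cE$,
\begin{equation}\label{eq:BU}
v\le|A|+S(\cW_w(A)).
\end{equation}
Points of a shattered set lie at distinct pairs. If \eqref{eq:BU} fails, there is therefore a shattered set $J$ of pairs outside $\cW_w(A)$ with $|J|>|A|$. For each $y\in\{0,1\}^J$, choose $L^y\in\cL$ that realizes $y$. Extend $y\mapsto L^y$ multilinearly to $[0,1]^J$. By convexity, the extension takes values in $\cL$.

The boundary of this cube is a sphere of dimension $|J|-1\ge|A|$, with antipodal map $y\mapsto\mathbf 1-y$. The Borsuk--Ulam theorem states that a continuous map from a $d$-sphere to $\mathbb R^d$ agrees at two antipodal points. So $L^y$ and $L^{\mathbf 1-y}$ agree on $A$ for some boundary point $y$. After exchanging the two if necessary, $y_e=1$ for some $e\in J$. Then $L^y_e-L_e>w+\delta$ and $L^{\mathbf 1-y}_e-L_e\le\delta$. Hence $e\in\cW_w(A)$, a contradiction.

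Taking $A=A_p$ independent of $S$ in \eqref{eq:BU} gives
\[
Ev\le pN+2K\lambda\,u_w(p)\le2K\lambda N\eta.
\]

\emph{Step 3: symmetrization.} Let $\cF$ be the family of Lemma \ref{lem:halve}, constructed from $S$ alone. Choose $L'$ attaining $D$ as a function of $\Pi$, and let $Z=\{e:L'_e-L_e>w+\delta\}$. The extension of $L'$ in $\cF$ labels all points of $\Pi$ by $0$ and at least $\Pi'(Z)$ points by $1$. Writing $|\phi|$ for the number of ones of $\phi$,
\[
2^{\Pi'(Z)}\le\sum_{\phi\in\cF}2^{|\phi|}\,\mathbf 1\{\text{every point labeled $1$ by $\phi$ belongs to }\Pi'\}.
\]
Given $S$, its points are split between $\Pi$ and $\Pi'$ by fair coins, so the right side has conditional mean $|\cF|$. By Jensen's inequality,
\[
K\lambda\,ED=E\,\Pi'(Z)\le E\log_2|\cF|.
\]

For every $x\ge0$, we have $\sum_{i\le x}\binom ni\le\eta^{-x}(1+\eta)^n$. Put $\ell=\log_2(1/\eta)$ and note that $\log_2(1+\eta)\le\frac32\eta$. Using the binomial bound twice,
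\[
\log_2\operatorname{sh}(\cH)\le v\ell+\tfrac32n\eta,\qquad
\log_2|\cF|\le v\ell^2+\tfrac32n\eta(\ell+1).
\]
Since $En=2K\lambda N$, we conclude that
\[
ED\le2N\eta\big(\ell^2+\tfrac32\ell+\tfrac32\big)\le2N\eta(\ell+\log_23)^2.
\]
The theorem follows from \eqref{eq:err2}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:limits}}

\begin{proof}
(a) Draw $L$ uniformly from $\{L\in V:\|L\|_\infty\le1\}$, independently of $\Omega$. Set $\tau=0$ on $\Omega$ and $\tau_e=2-L_e$ elsewhere. Then $G$ reveals only $\Omega$ and the values of $L$ on $\Omega$. Given these, $\tau_e$ has a continuous distribution for each $e\in\cW_0(\Omega)$, so any rule is almost surely wrong at all such pairs. The worst case over $L$ is at least the average.

(b) Let $V$ be spanned by a matrix $\Delta$ with $n$ entries equal to $1$ and $n$ entries equal to $-1$. Then $f(p)=(1-p)^{2n}$. If $L=0$, the effects can be the indicator of $\pos\Delta$ whenever $\Omega$ misses $\pos\Delta$. If $L=\Delta$, they can be the indicator of $\negs\Delta$ whenever $\Omega$ misses $\negs\Delta$. Both cases give the same $G$, so a rule is wrong in one of them. Each case has probability $(1-\pi)^n=(1-p)^{Kn}$. For $K<2$, the ratio of this to $f(p)$ is unbounded in $n$.

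(c) Fix a nonzero $\Delta\in V$, and let $Z$ contain each pair independently with probability $1/2$. Let $G=\Delta$ on $Z$ and $G=0$ elsewhere. If $L=0$, the effects vanish on the complement of $Z$. If $L=\Delta$, they vanish on $Z$. Both scenarios have hidden nulls at rate $1/2$, and hence at any lower rate. For each $Z$, a rule is wrong in at least one of them.

(d) Let $V$ consist of the matrices with rows $(\alpha_i+\beta,\alpha_i)$, for $\alpha\in\mathbb R^q$ and $\beta\in\mathbb R$. Given $G$, knowing $\tau_{11}-\tau_{12}$ is equivalent to knowing $\beta$. Two known controls in one row reveal $\beta$, which proves the first claim.

For the second, let the $\alpha_i$ be independent and uniform on $\{1,\dots,3q\}$, and let the $\zeta_i$ be independent fair bits. In one scenario, $\beta=0$ and row $i$ of $\tau$ is $(\zeta_i,0)$. In the other, $\beta=1$ and row $i$ of $\tau$ is $(0,1-\zeta_i)$. Both have nonnegative effects and hidden nulls at rate $1/2$. Row $i$ of $G$ is $(\alpha'_i+\zeta_i,\alpha'_i)$, where $\alpha'_i=\alpha_i$ in the first scenario and $\alpha'_i=\alpha_i+1-\zeta_i$ in the second. The two laws of a row are within $1/(3q)$ in total variation, so the two laws of $G$ are within $1/3$. The two error probabilities therefore sum to at least $2/3$.
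\end{proof}

\subsection{Proof of Theorem \ref{thm:block}}

We use the theorem of Yao and Yao (1985) in the form given by Lehec (2009, Theorem 3 and Proposition 4). For a probability measure on $\mathbb R^d$ that gives mass zero to hyperplanes, there are a point $z$ and $2^d$ convex cells, each of mass $2^{-d}$, such that every closed half-space containing $z$ contains a cell.

\begin{lemma}\label{lem:yao}
For $y_1,\dots,y_n\in\mathbb R^d$, there are a point $z$ and $2^d$ sets of indices, each of size at least $n/2^d$, with the following property. For every affine function $\ell$, one of the sets has $\ell(y_i)\ge\ell(z)$ for all of its members $i$.
\end{lemma}

\begin{proof}
The case $d=0$ is trivial. Otherwise apply the theorem to the equal mixture of the laws $N(y_i,\epsilon^2I)$, and call the center $z_\epsilon$. To each cell assign the indices $i$ for which $y_i$ is within $\sqrt\epsilon$ of the cell. There are at least $n/2^d-o(1)$ of them as $\epsilon\to0$. Being an integer, this number is at least $n/2^d$ for small $\epsilon$.

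For every linear $\ell$ of unit norm, one index set satisfies $\ell(y_i)\ge\ell(z_\epsilon)-\sqrt\epsilon$. In particular, $z_\epsilon$ is bounded. Pass to a sequence $\epsilon\to0$ along which $z_\epsilon$ converges and the index sets are constant. For each $\ell$, one set occurs infinitely often, and we take the limit along those terms.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:block}]
Suppose $\Delta=\tau-\tau'\in V$ is nonzero, with rank $s\le r$. Let $x$ be a column of $\Delta$ that contains an entry of largest absolute value, and let $j_0$ be its index. By Assumption \ref{as:spread}, there is a set $I$ of at least $n_Y/2$ rows on which $x$ has constant sign and $|x_i|\ge\kappa_Y\|\Delta\|_\infty$.

For $i\in I$, let $y^{(i)}$ be row $i$ of $\Delta$ divided by $x_i$. These vectors lie in the row space of $\Delta$ and have coordinate $j_0$ equal to one. The vectors with these two properties form an affine space of dimension $s-1$. Lemma \ref{lem:yao} gives a point $z$ in that space and $2^{s-1}$ subsets of $I$, each of size at least $n_Y/2^s$.

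The vector $z$ lies in the row space of $M$, and $\|z\|_\infty\ge1$. So at least $n_T$ columns $j$ have $|z_j|\ge\kappa_T$. For each such $j$, apply the lemma to $\ell(y)=\operatorname{sign}(z_j)\,y_j$. This selects a subset on which $\operatorname{sign}(z_j)\,y^{(i)}_j\ge\kappa_T$. At least $n_T/2^s$ of these columns share both the selected subset and the sign of $z_j$.

Since $\Delta_{ij}=x_iy^{(i)}_j$, we obtain an $a\times b$ submatrix on which $\Delta$ has constant sign and absolute value at least $\kappa_Y\kappa_T\|\Delta\|_\infty$. If the sign is positive, choose a pair $e$ in it with $\tau_e\le z_u$. As $\tau'_e\ge z_l$,
\[
\kappa_Y\kappa_T\|\Delta\|_\infty\le\Delta_e\le z_u-z_l.
\]
If the sign is negative, exchange the roles of $\tau$ and $\tau'$.
\end{proof}

\end{document}
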